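# The Trainable Width of Normalization Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

How many frozen features does gradient flow need to reconstruct a layer when only normalization parameters are trained? For an $n\times n$ target, the lowest known width is $n^2-n+1$, at which the output scales stand in for $n-1$ features. We prove that training from positive scales collects only half of this saving. There is a sharp threshold at width $n^2-n/2$, both for standard random features after a warm start and for perfectly conditioned random features trained from scratch. The obstacle is the signs of the scales, and good conditioning can preserve it. On one fixed feature space of minimal width, training fails for condition numbers up to $\sqrt n/\log^3n$, yet succeeds from the same small initialization at condition number $\sqrt n$. Permuting the target neurons removes the obstacle for every target, at width $n^2-n+O(\log n)$. Inside ReLU networks, the width drops further to $n^2-2n+O(\log n)$.

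## 1 Introduction

If a frozen layer is wide enough to express a target, will training its normalization parameters find that target? Frankle et al. (2021) showed that training only BatchNorm (BN) parameters works surprisingly well. Giannou et al. (2023) proved that $nc$ random features can reproduce any layer with $c$ inputs and $n$ outputs. Burkholz (2024) lowered the count to $n(c-1)+1$ by also using the $n$ output scales.

The paper *Random Features for Normalization Layers* (Anonymous), henceforth RFNL, traces the poor practical performance at these widths to ill conditioning. It constructs perfectly conditioned features. It also studies permutations of the target neurons and finds them useful mainly for very sparse targets.

At width $nc$, reconstruction reduces to linear regression. Below that width the problem is bilinear, and to our knowledge nobody has asked how far down training can follow the expressiveness bound. We find that it gets halfway. In the remaining half, perfect conditioning can hurt, while permutations help even for dense targets.

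### 1.1 Contributions

1. We find a cubic potential for the reconstruction loss. For arbitrary features, it shows that gradient flow below an explicit loss level converges to a solution exactly when its current signs admit one.
2. With $k$ features fewer than $nc$, we identify the success probability as $\mathbb P(\mathrm{Bin}(n-1,\frac12)\ge k)+o(1)$. For square layers and the perfectly conditioned random features of RFNL, this holds for every $k$.
3. We exhibit features whose training from a small positive initialization requires ill conditioning, and locate the required condition number up to logarithmic factors.
4. Using permutations, we construct sparse, perfectly conditioned features that learn every target. For ReLU networks they improve on the width $n(c-1)+1$. For $c\ge n^2$, we show that the minimal width expressing every target up to permutation is exactly $n(c-1)+\lceil\log_2(n+1)\rceil$.

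These results concern exact reconstruction by gradient flow in the layerwise student-teacher setting of RFNL. They determine the second-order term of the width. The leading term $nc$ is fixed by counting dimensions. We report no experiments.

### 1.2 Related work

**Training only BN.** The width bounds above are existence statements. RFNL proves that its identity features at width $nc$ reproduce the dynamics of ordinary weights. It gives no convergence result for dense targets at smaller widths.

**Learning signs.** Gadhikar & Burkholz (2024) and Gadhikar et al. (2025) identify wrong signs as an obstacle to sparse training, with proofs for a single neuron. Here, $n$ signs interact through shared features. We count the feasible patterns with the formula of Wendel (1962) and Cover (1965). An analogous factor of one half is known for the capacity of sign-constrained perceptrons (Amit et al., 1989). In our setting, the constraint is not imposed and has to be derived from the dynamics.

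**Blind calibration.** The same loss appears in sensor calibration, where inverting the scales gives a linear system (Balzano & Nowak, 2007; Ling & Strohmer, 2016). Cambareri & Jacques (2016) prove convergence of projected gradient descent for sub-Gaussian sensing, when equations outnumber unknowns by logarithmic factors. Our convergence criterion needs neither randomness nor surplus equations.

**Gradient flow techniques.** We use the balancedness law (Du et al., 2018) and the view of small initialization as a power method (Stöger & Soltanolkotabi, 2021). Tracking the inner product with a solution is also classical, for example in bearing-based formation control (Zhao & Zelazo, 2016). Our potential adds a cubic correction that makes this inner product monotone.

## 2 Trainability of two normalization layers

**Background and notation.** The target $W\in\mathbb R^{n\times c}$ has rows $w_i$. Frozen weights define the linear map
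$$M\gamma=W^{(2)}\operatorname{diag}(\gamma)W^{(1)},\qquad \gamma\in\mathbb R^{c_1}.$$
It combines $c_1$ matrices of rank one, the *features*, and $c_1$ is the *width*. The student is $\operatorname{diag}(g)M\gamma$ with output scales $g\in\mathbb R^n$. In the notation of RFNL, $(c,n,\gamma,g)=(c_0,c_2,\gamma^{(1)},\gamma^{(2)})$.

Let $x_i$ be the rows of $M\gamma$, and let $R$ have rows $r_i=g_ix_i-w_i$. The loss and its gradient flow are
$$\mathcal L=\tfrac12\|R\|_F^2,\qquad \dot\gamma=-M^\top(\operatorname{diag}(g)R),\qquad \dot g_i=-\langle x_i,r_i\rangle. \tag{1}$$
Training *succeeds* if $\mathcal L\to0$. Features are *perfectly conditioned* if $M^\top M=I$.

We write $V$ for the span of the features, $\Pi$ for the orthogonal projection onto $V^\perp$, and $k=nc-\dim V$ for the number of missing features. In Sections 2 and 3, $0\le k\le n-1$. A *random target* has independent rows that are uniform on the unit sphere, independently of the features.

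**A cubic potential.** All our convergence results start from one identity.

**Lemma 2.1 (Potential).** *Suppose $M\gamma^*=\operatorname{diag}(d)W$ with all $d_i>0$. Along the flow,*
$$\frac{d}{dt}\Big(\langle\gamma,\gamma^*\rangle-\frac13\sum_i d_ig_i^3\Big)=\sum_i d_ig_i\|r_i\|^2. \tag{2}$$
*If $g\ge0$ from some time on, the flow converges to a critical point at which $g_ir_i=0$ for all $i$.*

**Theorem 2.2 (Signs decide).** *For any features and any target, suppose that $\mathcal L<\frac12\min_i\|w_i\|^2$ at some time. Then the signs of $g$ never change again. The flow converges to a point of zero loss if and only if there is a point of zero loss with these signs.*

Proofs of all statements are collected in the appendix.

### 2.1 Frozen signs raise the width requirement

Let $S_+=\{\operatorname{diag}(g)X: g>0,\ X\in V\}$ be the set of targets expressible with positive scales, and put
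$$p(n,k)=\mathbb P\big(\mathrm{Bin}(n-1,\tfrac12)\ge k\big).$$
This probability falls from near one to near zero in a window of order $\sqrt n$ around $k=n/2$. At the minimal width, where $k=n-1$, it equals $2^{1-n}$.

We call features *generic* if, for almost every $W$, any $k$ of the $n$ matrices $\Pi(e_iw_i^\top)$ are linearly independent. Two families are almost surely generic (Appendix A.2):

- *Standard features*, whose weights have a joint density, as under He initialization.
- The *Ortho cond features* of RFNL with any $k$ of them deleted. These features are the $nc$ products of a column of $U^{(2)}$ and a row of $U^{(1)}$, for independent Haar matrices $U^{(2)}\in O(n)$ and $U^{(1)}\in O(c)$.

**Lemma 2.3 (Feasible signs).** *For a random target, $\mathbb P(W\in\overline{S_+})=\mathbb P(W\in S_+)\le p(n,k)$. Equality holds for generic features.*

A natural remedy for ill conditioning is a *warm start*: set $g=\mathbf 1$, fit $\gamma$ exactly by least squares, and then run (1).

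**Theorem 2.4 (Warm start).** *Let $k<c$. For any features and a random target, the success probability after a warm start is at most $p(n,k)+2k/(c-k)^2$. For generic features, it is at least $p(n,k)-2k/(c-k)^2$.*

For square layers, the transition therefore occurs at width $n^2-n/2$, regardless of the condition number.

## 3 Perfectly conditioned random features

When we train from scratch, the loss starts far above the level in Theorem 2.2, and signs are free to change. We use
$$\gamma(0)=0,\qquad g(0)=\alpha\mathbf 1, \tag{3}$$
where $\alpha=1$ is the usual initial value of a BN scale. Up to a change of time, a smaller $\alpha$ is equivalent to $g(0)=\mathbf 1$ with all features multiplied by $\alpha^2$.

In this section, $A\ge1$ and $\varepsilon>0$ are fixed, $n\to\infty$, $c\ge n/A$, and $n^{-A}\le\alpha\le1$. The target is random.

Let $P_i$ set all rows of a matrix to zero except row $i$. The *deficit* $h_i=\operatorname{tr}(P_i\Pi)$ is the share of the missing features borne by neuron $i$. Its average is $k/n<1$. The *private space* $F_i=\{y:e_iy^\top\in V\}$ contains the directions in which neuron $i$ can move alone.

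**Theorem 3.1 (Threshold from scratch).** *Consider perfectly conditioned features with $\max_ih_i\le c/\log^5n$, trained from (3). The following hold uniformly over such features.*

*(a) If $k\le(1-\varepsilon)c$, the success probability is at most $p(n,k)+o(1)$. For generic features, it equals $p(n,k)+o(1)$.*

*(b) If $k\ge(\frac12+\varepsilon)n$ and $\dim F_i\ge\varepsilon c$ for all $i$, the success probability is $o(1)$.*

*Proof outline.* For a logarithmic time, the flow follows a trajectory on which all scales are equal. By then it has essentially reached the warm start, which gives (a). In case (b), signs may still change later. However, each neuron that changes sign dissipates a fixed amount of loss, and too little loss remains to repair the pattern.

**Corollary 3.2 (Ortho cond features).** *Let $c=n$ and delete a uniformly random set of $k$ Ortho cond features. Training from (3) succeeds with probability $p(n,k)+o(1)$, uniformly in $0\le k\le n-1$.*

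**Can ill conditioning help?** For $c=n$, consider the $n^2-n+1$ features
$$e_ie_j^\top\quad(1\le i\le n,\ 2\le j\le n),\qquad\qquad \kappa n^{-1/2}\,\mathbf 1e_1^\top. \tag{4}$$
Their span does not depend on $\kappa\ge1$, and their condition number is $\kappa$. The choice $\kappa=\sqrt n$ gives the minimal-width *ID cond* features of RFNL.

**Theorem 3.3 (Ill conditioning is needed).** *Train the features (4) from (3).*

*(a) If $1\le\kappa\le\sqrt n/\log^3n$, then with probability $1-o(1)$ the loss stays above $\frac14-o(1)$ forever.*

*(b) If $\kappa=\sqrt n$ and $\alpha\le n^{-22}$, training succeeds with probability $1-o(1)$.*

For comparison, the best loss with $g$ frozen is $\frac12+o(1)$. In case (a), training the output scales thus removes at most half of it. In case (b), the shared feature sets the signs before the other features lock them in. We have not optimized the exponent 22.

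RFNL observes that its minimal-width ID cond features reconstruct better than Ortho cond features, despite the good conditioning of the latter. Our theorems suggest a mechanism, although they concern a different optimizer.

**The initialization matters.** Suppose instead that $g(0)=0$, the shared feature in (4) has coefficient one, and all other coefficients are zero. Then every target without a zero in its first column is learned, for any $\kappa$ (Appendix A.5). Zero output scales are also used in VeRA (Kopiczko et al., 2024).

## 4 Permuting the target

Neither remedy can cover all targets, since some lie outside the range of the model (Theorem 4.3(a)). Permutations close this gap while keeping both perfect conditioning and the initialization (3).

**Block features.** Fix $q\ge2$. Split the neurons into blocks by repeatedly setting aside $\lceil n'/q\rceil$ of the $n'$ that remain. This produces at most $1+\log n/\log\frac q{q-1}$ blocks. By the pigeonhole principle, any $n$ objects in $q$ colors can be assigned to these blocks so that each block has one color. The *block features* are
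$$e_ie_j^\top\quad(j\ge2),\qquad\qquad |B|^{-1/2}\mathbf 1_Be_1^\top\quad(B\text{ a block}). \tag{5}$$
They have disjoint supports and unit norm, so they are perfectly conditioned.

**Theorem 4.1 (Every target is trainable).** *The features (5) with $q=3$ have width at most $n(c-1)+1+\log_{3/2}n$. For every target, there is a row permutation after which training from (3) succeeds for every $\alpha>0$. The permutation depends only on the signs of the first column.*

In a ReLU network, hidden neurons can also be rescaled by positive factors. This saves almost $c$ further features.

**Corollary 4.2 (ReLU networks).** *Fix a fully connected ReLU architecture. For each $n\times c$ weight matrix between two hidden layers, there are perfectly conditioned features of width at most*
$$(n-1)(c-1)+3+9\ln(nc)$$
*with the following property. Every target network has a functionally identical version in which all these matrices are learned by (1) from (3).*

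**Is the logarithm necessary?** For wide inputs it is, even if we ask only for expressiveness.

**Theorem 4.3 (Exact width).** *Fix the features independently of the target, and let $c\ge2$.*

*(a) Expressing every target without permutations requires width $nc$.*

*(b) Width $n(c-1)+\lceil\log_2(n+1)\rceil$ suffices to express every target up to a row permutation. If $c\ge n^2$, no smaller width does.*

Thus, for fixed features, the bound $n(c-1)+1$ can hold only for almost every target. The lower bound in (b) produces a linear code with words of every Hamming weight. Alderson (2018) determined the minimal dimension of such codes over finite fields, and we use the same doubling idea over $\mathbb R$.

## 5 Discussion

Output scales can replace $n-1$ features, but for the random features studied here, training from positive scales realizes about half of this saving. Perfect conditioning brings the flow quickly to a state in which its signs are fixed. The other half of the saving requires signs that fit the target. We have obtained them in three ways: from a dominant feature, from a suitable initialization, and from a permutation.

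Three questions remain. We have analyzed standard features only after a warm start. We do not know the threshold for general features when $c\ll n$, where the loss leaves room for many sign changes. Finally, the logarithm in Theorem 4.3(b) may be avoidable for square layers.

## References

T. L. Alderson. A note on full weight spectrum codes. arXiv:1807.11798, 2018.

D. J. Amit, C. Campbell, and K. Y. M. Wong. The interaction space of neural networks with sign-constrained synapses. *J. Phys. A*, 1989.

Anonymous. Random features for normalization layers. Manuscript under review.

L. Balzano and R. Nowak. Blind calibration of sensor networks. *IPSN*, 2007.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

R. Burkholz. Batch normalization is sufficient for universal function approximation in CNNs. *ICLR*, 2024.

V. Cambareri and L. Jacques. Through the haze: a non-convex approach to blind gain calibration for linear random sensing models. arXiv:1610.09028, 2016.

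T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, 1965.

S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.

P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 1945.

J. Frankle, D. J. Schwab, and A. S. Morcos. Training BatchNorm and only BatchNorm. *ICLR*, 2021.

A. Gadhikar and R. Burkholz. Masks, signs, and learning rate rewinding. *ICLR*, 2024.

A. Gadhikar, T. Jacobs, C. Zhou, and R. Burkholz. Sign-In to the lottery. arXiv:2504.12801, 2025.

A. Giannou, S. Rajput, and D. Papailiopoulos. The expressive power of tuning only the normalization layers. *COLT*, 2023.

D. J. Kopiczko, T. Blankevoort, and Y. M. Asano. VeRA: vector-based random matrix adaptation. *ICLR*, 2024.

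S. Ling and T. Strohmer. Self-calibration and bilinear inverse problems via linear least squares. arXiv:1611.04196, 2016.

S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.

D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. *NeurIPS*, 2021.

J. G. Wendel. A problem in geometric probability. *Math. Scand.*, 1962.

S. Zhao and D. Zelazo. Bearing rigidity and almost global bearing-only formation stabilization. *IEEE Trans. Automat. Control*, 2016.

## A Appendix

Write $z=(\gamma,g)$. The flow exists for all times, because $\int_0^t\|\dot z\|^2\le\mathcal L(0)$. The abbreviation "whp" means with probability $1-o(1)$.

### A.1 Proofs of Lemma 2.1 and Theorem 2.2

*Proof of Lemma 2.1.* By (1),
$$\langle\dot\gamma,\gamma^*\rangle=-\sum_id_ig_i\langle r_i,w_i\rangle,\qquad -\sum_id_ig_i^2\dot g_i=\sum_id_ig_i\langle r_i,g_ix_i\rangle.$$
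Adding these gives (2). Also $\langle\dot\gamma,\gamma\rangle=\langle\dot g,g\rangle$, so $\|\gamma\|^2-\|g\|^2$ is constant.

Once $g\ge0$, the potential is nondecreasing. Hence $\sum_id_ig_i^3\le C(1+\|g\|)$ for a constant $C$. This bounds $g$, and therefore $\gamma$. A bounded gradient trajectory of an analytic function converges to a critical point (Łojasiewicz, 1984). The vector field vanishes there, so the right side of (2) is zero. Its terms are nonnegative, which gives $g_ir_i=0$. ∎

*Proof of Theorem 2.2.* If $g_i=0$, then $\mathcal L\ge\frac12\|w_i\|^2$. The loss is nonincreasing, so no $g_i$ vanishes at a later time or in the limit. This proves the first claim and the "only if" direction.

Replacing $(g_i,w_i)$ by $(-g_i,-w_i)$ preserves the dynamics, so we may assume $g>0$. Given a solution $(\gamma^*,g^*)$ with $g^*>0$, apply Lemma 2.1 with $d_i=1/g_i^*$. In the limit, $g_i\ne0$ and $g_ir_i=0$, so $R=0$. ∎

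### A.2 Proof of Lemma 2.3 and genericity

Let $S=\{\operatorname{diag}(g)X:g\in\mathbb R^n,X\in V\}$ and
$$K(W)=\{d:\operatorname{diag}(d)W\in V\}=\Big\{d:\sum_id_i\Pi(e_iw_i^\top)=0\Big\}.$$

**Lemma A.1.** *For any $k$, either $S$ is Lebesgue null or $\dim K(W)=n-k$ for almost every $W$.*

*Proof.* The rank of the family $(\Pi(e_iw_i^\top))_i$ is maximal outside a proper algebraic set. If the maximum is $k$, the second alternative holds.

Otherwise, consider the map $(g,X)\mapsto\operatorname{diag}(g)X$. Where all $g_i\ne0$, its differential has image $\operatorname{diag}(g)(V+\operatorname{span}_i\{e_ix_i^\top\})$, which is a proper subspace. By Sard's theorem, these points have a null image. The remaining points map to matrices with a zero row. ∎

*Proof of Lemma 2.3.* The set $S_+$ is semialgebraic, so $\overline{S_+}\setminus S_+$ has smaller dimension and is null (Bochnak et al., 1998). All sets considered here are invariant under positive row scaling. They are therefore Lebesgue null exactly when they have probability zero for a random target.

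By Lemma A.1, we may assume $\dim K(W)=n-k$ almost surely. For $\sigma\in\{\pm1\}^n$, we have $\operatorname{diag}(\sigma)W\in S_+$ exactly when $K(W)$ meets the open orthant with signs $\sigma$. By symmetry, $\mathbb P(W\in S_+)$ is $2^{-n}$ times the expected number of orthants met.

A subspace of dimension $n-k$ meets at most
$$2\sum_{j<n-k}\binom{n-1}j=2^np(n,k)$$
open orthants. Equality holds if any $n-k$ coordinate functionals are independent on it (Wendel, 1962; Cover, 1965). For $K(W)$, this says that no nonzero vector has support of size at most $k$, which is genericity. ∎

**The two generic families.** For each set $I$ of $k$ neurons, it suffices to find one $W$ for which $(\Pi(e_iw_i^\top))_{i\in I}$ is independent.

For standard features of width $nc-k$, take $w_i=e_1$. The determinant formed by the features and the matrices $e_ie_1^\top$, $i\in I$, is a polynomial in the frozen weights. It is nonzero when the features are the other matrix units. Hence it is nonzero almost surely.

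For Ortho cond features, the coordinate of $\Pi(e_iw_i^\top)$ along a deleted feature $(j,l)$ is $U^{(2)}_{ij}\langle U^{(1)}_{l\cdot},w_i\rangle$. Match $I$ with the deleted pairs, and put $w_i=U^{(1)}_{l\cdot}$ when $i$ is matched with $(j,l)$. The resulting $k\times k$ matrix is block diagonal. Its blocks are square submatrices of $U^{(2)}$, which are almost surely invertible.

### A.3 Proof of Theorem 2.4

For a random target and a symmetric operator $Q$ on $\mathbb R^{n\times c}$,
$$\mathbb E\langle W,QW\rangle=\frac{\operatorname{tr}Q}c,\qquad \operatorname{Var}\langle W,QW\rangle\le\frac{2\|Q\|_F^2}{c^2}. \tag{6}$$
To see this, split $Q$ into blocks $Q_{ij}$ by rows. The terms $w_i^\top Q_{ii}w_i$ and $2w_i^\top Q_{ij}w_j$, $i<j$, are uncorrelated. Their variances are at most $2\|Q_{ii}\|_F^2/c^2$ and $4\|Q_{ij}\|_F^2/c^2$.

The warm start has $2\mathcal L=\langle W,\Pi W\rangle$. By (6) and Chebyshev's inequality, $2\mathcal L<1$ except with probability at most $2k/(c-k)^2$. In that event, Theorem 2.2 shows that $W\in S_+$ implies success, and that success implies $W\in\overline{S_+}$. Lemma 2.3 completes the proof. ∎

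### A.4 Proofs of Theorem 3.1 and Corollary 3.2

The next lemma covers two settings.

- In setting (I), that of Theorem 3.1, put $E=\Pi W$.
- In setting (II), that of Theorem 3.3(a), let $a$ be the first column of $W$ and put $E=ae_1^\top$.

Denote the rows of $E$ by $\xi_i$.

**Lemma A.2 (First phase).** *In both settings, whp $\max_i\|\xi_i\|=o(1)$, and there is a time $t_*$ at which $g>0$ and $\|R+E\|_F=o(1)$.*

*Proof.* **Step 1: a reference trajectory.** Let $\bar g(0)=\alpha$, $s(0)=0$, and
$$\dot{\bar g}=\varrho s,\qquad \dot s=\varrho\bar g,\qquad \varrho=1-\bar gs.$$
Then $\dot\varrho=-(\bar g^2+s^2)\varrho$ and $\bar g^2-s^2=\alpha^2$. Hence $0<\varrho\le1$, $0\le s\le1$, and $s\le\bar g\le\sqrt2$. The sum $m=\bar g+s\le3$ satisfies $\dot m=\varrho m$.

It follows that $\varrho\le\frac12$ from time $2\log(3/\alpha)$ on. After that time, $\dot\varrho\le-\varrho$. With
$$T=2\log(3/\alpha)+\log n+1=O(\log n),$$
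we therefore have $\varrho\le1/n$ on $[T-1,T]$.

Put $\tilde W=W-E$ and $\tilde\gamma=M^\top\tilde W$. In both settings, $M\tilde\gamma=\tilde W$. The reference trajectory is $z'=(s\tilde\gamma,\bar g\mathbf 1)$, with residual $R'=-\varrho\tilde W-E$. Since $\|w_i\|=1$, the $\gamma$ and $g_i$ components of $\dot z'+\nabla\mathcal L(z')$ are
$$-\bar gM^\top E\qquad\text{and}\qquad s\big[(2\varrho-1)\langle w_i,\xi_i\rangle+(1-\varrho)\|\xi_i\|^2\big].$$
Thus $\|\dot z'+\nabla\mathcal L(z')\|\le m\zeta$, where
$$\zeta=\|M^\top E\|+\Big(\sum_i\langle w_i,\xi_i\rangle^2\Big)^{1/2}+\Big(\sum_i\|\xi_i\|^4\Big)^{1/2}.$$

**Step 2: $\zeta$ is small.** In (I), $M^\top E=0$. Apply (6) to the symmetric part of $P_i\Pi$ and to $\Pi P_i\Pi$. Both have trace $h_i$ and squared Frobenius norm at most $h_i$. Therefore
$$\mathbb E\zeta^2\le\frac4{c^2}\sum_i(h_i^2+2h_i)\le\frac{4k(\max_ih_i+2)}{c^2}=O(\log^{-5}n).$$
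In (II), $\|M^\top E\|=\kappa n^{-1/2}|\sum_ia_i|$ and $\mathbb E\sum_ia_i^4=O(1/n)$. Hence $\mathbb E\zeta^2=O(\log^{-6}n)$.

In both settings, $\zeta T^2=o(1)$ whp, and $\max_i\|\xi_i\|\le\sqrt\zeta$.

**Step 3: stability.** Let $\delta$ denote the value of a quantity at $z$ minus its value at $z'$, and put $\Delta=\|\delta z\|$. Expanding the bilinear terms gives
$$\langle\nabla\mathcal L(z)-\nabla\mathcal L(z'),\delta z\rangle=\sum_i\Big(\|\delta r_i\|^2+\delta g_i\langle\delta r_i,\delta x_i\rangle+2\delta g_i\langle r_i',\delta x_i\rangle\Big).$$
Because $\|\delta x_i\|\le\Delta$, the first two terms sum to at least $\frac12\|\delta R\|_F^2-\Delta^4$. The last terms sum to at least $-(\varrho+\eta)\Delta^2$, with $\eta$ as follows.

- In (I), $r_i'=-\varrho w_i-(1-\varrho)\xi_i$, so we take $\eta=\sqrt\zeta$.
- In (II), the first column of $R'$ is $-a$, and the rest of each row has norm at most $\varrho$. We take $\eta=\kappa n^{-1/2}\|a\|$.

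In either case, $\eta T=o(1)$ whp. We obtain
$$\tfrac12\tfrac d{dt}\Delta^2+\tfrac12\|\delta R\|_F^2\le(\varrho+\eta+\Delta^2)\Delta^2+m\zeta\Delta. \tag{7}$$
Dividing $\Delta$ by $m$ cancels the growth rate $\varrho$:
$$\tfrac d{dt}(\Delta/m)\le(\eta+\Delta^2)(\Delta/m)+\zeta.$$
Since $\Delta(0)=0$, Grönwall's inequality gives $\Delta\le3\zeta Te^{\eta T+1}=o(1/T)$ for as long as $t\le T$ and $\Delta^2\le1/T$. By continuity, this bound holds on all of $[0,T]$.

Integrating (7) over $[T-1,T]$ yields a time $t_*$ in this interval with $\|\delta R\|_F=o(1)$. At that time, $\|R'+E\|_F\le n^{-1/2}$ and $g_i\ge\bar g-\Delta>0$. ∎

**Lemma A.3 (Cost of a sign change).** *Fix a neuron with $\|w\|=1$ and drop its index. Let the superscript $F$ denote projection onto a subspace $F$. Assume $\dot x^F=-gr^F$ and $\|w-w^F\|\le1-4\tau$, where $0<\tau\le\frac14$. If $g>0$ and $\|r\|<\tau$ at time $t_*$, and $g$ vanishes later, then*
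$$\int_{t_*}^\infty\nu^2\,dt\ge\frac{\tau^2}7,\qquad\text{where }\nu^2=\dot g^2+\|\dot x\|^2.$$

*Proof.* We work up to the first zero of $g$. Call a state *excited* if $\|r^F\|\ge\tau$ or $\|r\|\ge1-\tau$. In the first case, $\nu\ge\tau g$. If only the second condition holds, then
$$-g\dot g=\langle w+r,r\rangle\ge\|r\|\big(\|r\|-1+4\tau\big)-\tau\ge3\tau(1-\tau)-\tau\ge\tau.$$
Thus every excited state satisfies
$$\nu\ge\tau\min(g,1/g). \tag{8}$$

Write $[\,\cdot\,]$ for clipping to $[0,1]$, and define
$$\psi_1=\Big[\frac{\|r^F\|}\tau-1\Big],\quad \psi_2=\Big[\frac{\|r\|-1}\tau+1\Big],\quad \chi=[g-1],\quad \Psi=\chi\psi_1+(1-\chi)\psi_2.$$
The function $\Psi$ is absolutely continuous in time and vanishes on the open set of unexcited states. At excited states, we bound the three terms of $\dot\Psi$ almost everywhere using (8).

1. The term $\chi\dot\psi_1$ vanishes unless $g\ge1$ and $\tau\le\|r^F\|\le2\tau$. There, $\nu\ge\tau$ and $\|x^F\|\le2$. Since $\dot r^F=\dot gx^F-g^2r^F$, the term is at most $2\nu/\tau\le2\nu^2/\tau^2$.
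2. The term $(1-\chi)\dot\psi_2$ vanishes unless $g\le2$, where $g\le4\nu/\tau$. Since $\langle r,\dot r\rangle=-\dot g^2+g\langle r,\dot x\rangle$, it is at most $g\nu/\tau\le4\nu^2/\tau^2$.
3. The term $\dot\chi(\psi_1-\psi_2)$ vanishes unless $1\le g\le2$, where $\nu\ge\tau/2$. It is at most $\nu\le\nu^2/\tau^2$.

Hence $\dot\Psi\le7\nu^2/\tau^2$. We have $\Psi=0$ at $t_*$ and $\Psi=1$ when $g=0$, which proves the claim. ∎

*Proof of Theorem 3.1.* By (6) and Lemma A.2, whp $g(t_*)>0$ and $2\mathcal L(t_*)=k/c+o(1)$. In case (a), the latter is below one, and we conclude as in A.3.

In case (b), concentration on the sphere gives $\|w_i^{F_i}\|^2\ge\varepsilon/2$ for all $i$, whp. Perfect conditioning means $MM^\top=I-\Pi$, so $\dot x_i^{F_i}=-g_ir_i^{F_i}$. Lemma A.3 therefore applies to every neuron, with $\tau$ depending only on $\varepsilon$. Moreover,
$$\sum_i\int_{t_*}^\infty\nu_i^2\,dt=\int_{t_*}^\infty\|\dot z\|^2dt\le\mathcal L(t_*)\le A.$$
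So at most $C=7A/\tau^2$ scales ever vanish after $t_*$.

If training succeeds, the signs eventually equal a fixed pattern $\sigma$ with at most $C$ negative entries, and $\operatorname{diag}(\sigma)W\in\overline{S_+}$. By Lemma 2.3, such a pattern exists with probability at most $(n+1)^Cp(n,k)$. Hoeffding's inequality shows that this tends to zero. ∎

*Proof of Corollary 3.2.* The features are perfectly conditioned and almost surely generic. Whp, $h_i\le k\max_j(U^{(2)}_{ij})^2=O(\log n)$ for all $i$. Whp, at least $(e^{-1}-o(1))n$ rows of $U^{(1)}$ occur in no deleted feature, and these rows lie in every $F_i$. Take $\varepsilon=\frac14$. Apply part (a) for $k\le3n/4$, and part (b) otherwise. ∎

### A.5 Proof of Theorem 3.3

Consider a set of neurons with the features $e_ie_j^\top$, $j\ge2$, and one shared feature $\lambda\mathbf 1e_1^\top$, $\lambda>0$. Write $w_i=(a_i,b_i)$ and $x_i=(u,y_i)$. The flow becomes
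$$\dot u=\lambda^2\big(\langle g,a\rangle-\|g\|^2u\big),\qquad \dot y_i=g_ib_i-g_i^2y_i,\qquad \dot g_i=ua_i+\langle y_i,b_i\rangle-\|x_i\|^2g_i. \tag{9}$$
It is invariant under negating $(g_i,y_i,a_i)$ for one $i$, under negating $(u,a)$, and under negating $z$.

**Lemma A.4 (Correct signs suffice).** *Let all $a_i>0$. Suppose that at some time $g>0$, $u\ge0$, $\langle y_i,b_i\rangle\ge0$ for all $i$, and $\mathcal L\le\frac12\|W\|_F^2$. Then training succeeds.*

*Proof.* While $g>0$, the equations (9) preserve $u\ge0$ and $\langle y_i,b_i\rangle\ge0$. They then give $\dot g_i\ge-\|x_i\|^2g_i$, so $g$ stays positive forever.

Lemma 2.1 applies with $d_i=1/a_i$, and the flow converges to a critical point with $g_ir_i=0$. If $g=0$ there, the limiting loss is $\frac12\|W\|_F^2$. The flow would then be stationary, contradicting $g>0$.

So some $g_j>0$ in the limit, which forces $u=a_j/g_j>0$. If any $g_i$ were zero, (9) would give $\dot g_i\ge ua_i>0$ at a critical point. Thus all $g_i>0$ and $R=0$. ∎

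This also proves the last paragraph of Section 3. By symmetry, assume $a>0$. Starting from $g=0$, $u>0$, and $y_i=0$, the hypotheses of Lemma A.4 hold at all small positive times.

For the random target with $c=n$, the following hold whp:
$$\sum_{a_i>0}a_i^2=\tfrac12+o(1),\quad \sum_{a_i<0}a_i^2=\tfrac12+o(1),\quad \max_ia_i^2=O\Big(\frac{\log n}n\Big),\quad \min_i|a_i|\ge n^{-7/4}. \tag{10}$$
The first three follow from concentration. The last follows from a union bound, since $a_i$ has density $O(\sqrt n)$.

*Proof of (a).* Lemma A.2 gives $\mathcal L(t_*)\le1$ whp, and Lemma A.3 applies with $F=e_1^\perp$ and $\tau=\frac18$. Here $\sum_i\nu_i^2\le\kappa^2\|\dot z\|^2$. Hence only $O(\kappa^2)=O(n/\log^6n)$ scales ever vanish after $t_*$. By (10), their neurons contribute $o(1)$ to $\|a\|^2$.

At any later time, every other neuron with $ua_i\le0$ has $|g_iu-a_i|\ge|a_i|$. Whatever the sign of $u$, (10) gives $\mathcal L\ge\frac14-o(1)$. Monotonicity of the loss extends this bound to earlier times. ∎

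*Proof of (b).* Now $\lambda=1$. Put $\beta_i=\|b_i\|=(1-a_i^2)^{1/2}$. By (9), $y_i=\theta_ib_i/\beta_i$ for scalars $\theta_i$. In the coordinates $z=(g,u,\theta)$,
$$\dot z=Jz-\nabla N(z),\qquad N=\tfrac12\sum_ig_i^2(u^2+\theta_i^2),\qquad J=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad G=\big(a\ \ \operatorname{diag}\beta\big).$$
We have $\langle z,\nabla N\rangle=4N\ge0$ and $\|\nabla N\|\le\|z\|^3$.

By (10), the matrix $GG^\top=aa^\top+\operatorname{diag}(\beta_i^2)$ has top eigenvalue $\omega^2=2+o(1)$. By interlacing, its other eigenvalues are at most one. Its unit top eigenvector satisfies $v_i\propto a_i/(\omega^2-\beta_i^2)$, so $v_i=(1+o(1))a_i$. The unit top eigenvector of $J$ is
$$\phi=2^{-1/2}\big(v,\ \langle a,v\rangle/\omega,\ (\beta_iv_i/\omega)_i\big).$$
Its signs are $(\operatorname{sign}a,+,\operatorname{sign}a)$, and all its entries have modulus at least $n^{-2}$.

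Given the $|a_i|$, the $|v_i|$ are fixed and their signs are independent and uniform. The Littlewood–Offord bound of Erdős (1945) states that $|\sum_iv_i|<\min_i|v_i|$ has probability $O(n^{-1/2})$. Hence the initial point $z_0$ satisfies $|\langle z_0,\phi\rangle|\ge\alpha n^{-2}$ whp, while $\|z_0\|=\alpha\sqrt n$.

Choose $t$ so that $|\langle z_0,\phi\rangle|e^{\omega t}=n^{-5}$. Then $\|z_0\|e^{\omega t}\le n^{-5/2}$. Since $\|z(t')\|\le\|z_0\|e^{\omega t'}$ for all $t'$, Duhamel's formula gives
$$\|z(t)-e^{tJ}z_0\|\le\int_0^te^{\omega(t-t')}\|z_0\|^3e^{3\omega t'}dt'\le n^{-15/2}.$$
As $\omega\ge4/3$, the component of $e^{tJ}z_0$ orthogonal to $\phi$ has norm at most
$$\|z_0\|e^t\le\|z_0\|^{1/4}\big(\|z_0\|e^{\omega t}\big)^{3/4}\le n^{-29/4}.$$
Thus $z(t)=\pm n^{-5}\phi+o(n^{-7})$, and $z(t)$ has the signs of $\pm\phi$. The symmetries of (9) make all entries of $z(t)$ and of $a$ positive. Lemma A.4 now applies. ∎

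### A.6 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Color each row by the sign of its first entry, in $\{+,-,0\}$. Permute the rows so that each block has one color. The blocks evolve independently, each according to (9).

Lemma A.4 applies to a positive block at time zero. A negative block reduces to this case by negating $(u,a)$. In a zero block, $u$ stays zero and $g_i^2-\|y_i\|^2=\alpha^2$. Consequently,
$$\tfrac d{dt}\|r_i\|^2\le-2g_i^2\|r_i\|^2\le-2\alpha^2\|r_i\|^2,$$
so this block is learned as well. ∎

*Proof of Corollary 4.2.* Leave neuron 1 of each hidden layer untouched. Rescale every other hidden neuron by a positive factor so that its outgoing weight to neuron 1 of the next layer lies in $\{-1,0,1\}$. These choices do not interact, and they preserve the network function.

Color each such neuron by this outgoing weight and by the sign of its incoming weight from neuron 1 of the previous layer. Sort these neurons into blocks with $q=9$. A layer with $n$ neurons needs at most $1+9\ln n$ blocks.

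For a matrix between two hidden layers, use the features (5) on rows $2,\dots,n$. These rows are learned as in Theorem 4.1. For row 1, use $e_1e_1^\top$ and the features $|B|^{-1/2}e_1\mathbf 1_B^\top$, where $B$ runs over the blocks of the preceding layer. These features are orthonormal, involve no other row, and contain the target row in their span. The argument for a zero block therefore applies to row 1. Counting the features gives the stated width. ∎

### A.7 Proof of Theorem 4.3

*(a)* Suppose $0\ne Y\in V^\perp$, and say its row $Y_1$ is nonzero. Take $w_1=Y_1$, and for $i\ge2$ take a nonzero $w_i\perp Y_i$. If $W=\operatorname{diag}(g)X$ with $X\in V$, then all $g_i\ne0$. This gives $0=\langle Y,X\rangle=\|Y_1\|^2/g_1$, a contradiction.

*(b), sufficiency.* Use (5) with $q=2$, which needs at most $1+\lfloor\log_2n\rfloor=\lceil\log_2(n+1)\rceil$ blocks. Color the rows by whether $a_i=0$. In a nonzero block, set $u=1$, $g_i=a_i$, and $y_i=b_i/a_i$. In a zero block, set $u=0$, $g_i=1$, and $y_i=b_i$.

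*(b), necessity.* Finitely many permuted copies of $S$ cover $\mathbb R^{n\times c}$, so $S$ is not null. By Lemma A.1, $\dim K(W)=n-k$ almost everywhere. Since $K(W)\ne\{0\}$ for every $W\in S$ with nonzero rows, we have $k<n$.

A basis of $V^\perp$ has $kn<c$ rows in total. Choose $y\ne0$ orthogonal to all of them. Then $\Pi(e_iy^\top)=0$ for every $i$.

For $I\subseteq\{1,\dots,n\}$, let $\operatorname{rk}(I)$ be the maximal rank of $(\Pi(e_iw_i^\top))_{i\in I}$ over all targets. Fix a $W$ with nonzero rows such that it and all its row permutations attain all these maxima. Almost every $W$ qualifies, and $\dim K(W)=n-k$.

For $1\le j\le n$, consider the target with rows $w_1,\dots,w_j,y,\dots,y$. Some permutation of it is expressible, necessarily with nonzero scales. Let $I$ be the set of positions of $w_1,\dots,w_j$ after permuting, and let $w_{\pi(i)}$ be the row at position $i\in I$. Then
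$$\sum_{i\in I}g_i^{-1}\,\Pi(e_iw_{\pi(i)}^\top)=0.$$
Hence $\operatorname{rk}(I\setminus\{i\})=\operatorname{rk}(I)$ for every $i\in I$. So, for each $i\in I$, the space $K(W)$ contains a vector supported in $I$ that is nonzero at $i$. A generic combination of these vectors has support exactly $I$. Thus $K(W)$ contains vectors of every support size $1,\dots,n$.

Select vectors of $K(W)$ one at a time. If the supports chosen so far cover $\ell<n$ coordinates, choose a vector with support size $\ell+1$. It is independent of the earlier vectors, and at most $2\ell+1$ coordinates are now covered. After $j$ steps, at most $2^j-1$ coordinates are covered. The process stops only when all $n$ are covered, so $n-k\ge\log_2(n+1)$. Therefore
$$c_1\ge nc-k\ge n(c-1)+\lceil\log_2(n+1)\rceil.\qquad∎$$
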